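# Rainbow Matchings and Uniform Operational Consistent Query Answering under Three Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform operational consistent query answering scores a candidate answer by the fraction of operational repairs that entail it. For primary keys, this fraction has a fully polynomial-time randomized approximation scheme (FPRAS), even when a self-join-free conjunctive query of bounded generalized hypertreewidth is part of the input. The case of several keys per relation has remained open. We settle it for up to three keys per relation. Suppose that, in every relation with three non-redundant keys, two of them together contain all the attributes. Then there is an FPRAS in combined complexity for the above queries, and in data complexity for all conjunctive queries. In every other case there is no FPRAS for some fixed single-atom query, unless RP = NP. The positive side rests on a new result in approximate counting: an FPRAS for the total number of rainbow matchings of an arbitrarily edge-colored simple graph. This includes counting the matchings of linear 3-partite hypergraphs, with no bound on the degree. We obtain it by showing that the least-eigenvalue criterion for sampling independent sets survives, with no loss, when an arbitrary partition constraint is added.

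## 1 Introduction

Consistent query answering (CQA) evaluates a query over an inconsistent database by looking at its repairs [1]. In the operational framework of Calautti, Libkin and Pieris [5], a repair is any consistent database reached by resolving violations one at a time. If all repairs are equally likely, the score of an answer is the fraction of repairs in which it holds.

**Example 1.1.** A relation Exam(student, examiner, hour) stores oral examinations. No student or examiner has two examinations in one hour, and no student meets an examiner twice. Thus every pair of attributes is a key. Consider the facts

Exam(Ann, Kim, 9), Exam(Ann, Lee, 9), Exam(Bob, Lee, 9), Exam(Bob, Lee, 10).

Each fact conflicts with the next one, each time through a different key. The operational repairs are the eight consistent subsets. Lee examines somebody in six of them, so this query has score 3/4. ∎

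Calautti, Livshits, Pieris and Schneider gave an FPRAS for this score under primary keys, first for fixed conjunctive queries [6], and then in combined complexity for self-join-free queries of bounded generalized hypertreewidth [7]. Both papers leave arbitrary keys open. The first shows that some sets of functional dependencies are inapproximable, and that counting repairs is inapproximable for some set of keys.

The difficulty grows quickly with the number of keys. One key splits a relation into independent blocks. Under two keys the consistent subsets are the matchings of a bipartite multigraph, which Jerrum and Sinclair showed how to count approximately [11]. Under three keys they are 3-dimensional matchings. Already for the keys of Example 1.1, restoring consistency with the fewest deletions is APX-complete [17]. One would therefore expect approximability to end at two keys. We show that it does not, and we locate the boundary among sets of three keys.

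### 1.1 Our Contributions

**Counting rainbow matchings.** A matching of an edge-colored graph is *rainbow* if its edges have distinct colors. We give an FPRAS for the total number of rainbow matchings of a simple graph (Theorem 4.1). The degrees and the coloring are arbitrary. This extends the Jerrum–Sinclair theorem on the number of matchings, which is the case where all colors differ, although finding a largest rainbow matching is APX-complete [14].

A special case is counting the matchings of a 3-partite hypergraph that is *linear*, meaning that two edges share at most one vertex. Examples are the partial transversals of a Latin square and the partial Latin squares with prescribed lists of symbols.

To our knowledge, no FPRAS was known even for this special case. Earlier schemes for unweighted hypergraph matchings exclude certain configurations [9] or require small degrees, such as degree at most four for 3-dimensional matchings [16, 20]. A recent FPRAS handles the common bases of two matroids [18], whereas bipartite rainbow matchings are the common independent sets of three.

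The closest result is due to Chen, Chen, Chen, Yin and Zhang [8]. They sample independent sets $I$ with probability proportional to $\lambda^{|I|}$ in graphs of least eigenvalue at least $-1-\rho$, provided that $\rho\lambda<1$. For linear 3-partite hypergraphs this gives $\lambda<1/2$, while counting needs $\lambda=1$. We prove that the same criterion holds after adding an arbitrary constraint of the form "at most one vertex of each color" (Theorem 4.3). One of the three keys then costs nothing. The proof uses the discrete Bochner method of Boudou, Caputo, Dai Pra and Posta [4]. We apply it to a chain with exchange moves in the spirit of [10, 11], with the moves and their rate chosen so that the contribution of the colors cancels.

**A dichotomy for three keys.** Suppose each relation has at most three non-redundant keys. If every relation with three such keys has two that together contain all its attributes, then the approximability results of [6, 7] for uniform repairs continue to hold (Theorem 3.4). Otherwise, a fixed single-atom query has no FPRAS unless RP = NP (Theorem 3.3). So Example 1.1 is approximable, and stops being so if we add an attribute, such as the room, that belongs to no key.

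The hardness proof must cover keys for which hyperedges cannot be repeated, as they are in the reduction of [20]. We build a hypergraph without repeated edges that behaves like one edge of large multiplicity.

Our results concern the uniform distribution on repairs. We do not treat the uniform distribution on repairing sequences, or relations with four or more keys.

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$, and $I+e$ and $I-e$ for adding and removing an element.

**Relational Databases.** A *fact* has the form $R(\bar t)$, where $R$ is a relation name of arity $r$ and $\bar t$ is an $r$-tuple of constants. A *database* is a finite set of facts. For $K\subseteq[r]$, the projection of $\bar t$ on $K$ is $\bar t[K]$.

**Key Constraints.** A *key* of $R$ is a set $K\subseteq[r]$ of positions. Given a set $\Sigma$ of keys, distinct facts $R(\bar t)$ and $R(\bar u)$ *conflict* if $\bar t[K]=\bar u[K]$ for some key $K$ of $R$ in $\Sigma$. A database without conflicts is *consistent*.

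A key that contains another key is redundant, so we assume that the keys of each relation are pairwise incomparable. We call $\Sigma$ a set of *primary keys* if each relation has at most one key, and a *3-key set* if each has at most three. A 3-key set is *covering* if every relation with exactly three keys has two whose union is the set of all its positions.

**Conjunctive Queries.** A *conjunctive query* (CQ) $Q$ has the form
$$\mathrm{Ans}(\bar x)\ \text{:-}\ R_1(\bar y_1),\dots,R_m(\bar y_m).$$
We have $\bar c\in Q(D)$ if some assignment of constants to the variables sends $\bar x$ to $\bar c$ and every atom into $D$. The class $\mathsf{SJF}$ of *self-join-free* CQs consists of those in which $R_1,\dots,R_m$ are distinct.

The class $\mathsf{GHW}_k$ consists of the CQs of *generalized hypertreewidth* at most $k$. Such a query has a tree whose nodes carry sets of non-answer variables, called bags, with three properties. The non-answer variables of each atom lie in one bag. The bags containing a given variable form a subtree. Each bag is covered by at most $k$ atoms.

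**Approximation Schemes.** An *FPRAS* for a non-negative function $f$ takes $w$, $\epsilon$ and $\delta$, runs in time polynomial in $|w|$, $1/\epsilon$ and $\log(1/\delta)$, and returns a value within a factor $1\pm\epsilon$ of $f(w)$ with probability at least $1-\delta$. By taking medians, success probability $3/4$ suffices.

An *almost uniform sampler* takes an instance and $\eta>0$, and runs in time polynomial in the instance and $\log(1/\eta)$. It always returns a solution, and its output is within total variation distance $\eta$ of uniform.

## 3 Uniform Operational CQA

**Definition 3.1 (Operational Repair [5, 6]).** A *step* chooses two conflicting facts of the current database and removes one or both of them. An *operational repair* of $D$ is a consistent database reachable from $D$ by steps. The set of these repairs is $\mathsf{ORep}(D,\Sigma)$. ∎

Call a fact *isolated* if it conflicts with no fact of $D$. The following description is implicit in [6].

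**Lemma 3.2.** *The operational repairs of $D$ are the consistent subsets of $D$ that contain all isolated facts.*

*Proof.* Isolated facts are never removed. Conversely, let $I$ be such a subset, and let $C$ be a component of the conflict graph with at least two facts. If $I$ meets $C$, remove the facts of $C\setminus I$ in order of decreasing distance from $I$. Each still has a neighbor when it is removed. Otherwise, fix a conflicting pair in $C$, remove the other facts in order of decreasing distance from it, and then remove the pair. ∎

The *relative frequency* of a tuple $\bar c$ is
$$\mathsf{RF}(D,\Sigma,Q,\bar c)=\frac{|\{I\in\mathsf{ORep}(D,\Sigma):\bar c\in Q(I)\}|}{|\mathsf{ORep}(D,\Sigma)|}.$$

### 3.1 Problems of Interest

Computing $\mathsf{RF}$ exactly is #P-hard already for primary keys [6], so we ask for an FPRAS. Our first result excludes the 3-key sets that are not covering.

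**Theorem 3.3.** *Fix a 3-key set $\Sigma$ that is not covering. There is a single-atom CQ $Q$ such that $(D,\bar c)\mapsto\mathsf{RF}(D,\Sigma,Q,\bar c)$ has no FPRAS, unless* RP = NP.

The proof is in Appendix A. It leaves the following problem, for a class $\mathsf Q$ of CQs.

> **PROBLEM:** $\mathsf{OCQA}_3[\mathsf Q]$
> **INPUT:** A database $D$, a covering 3-key set $\Sigma$, a query $Q\in\mathsf Q$, a tuple $\bar c$.
> **OUTPUT:** $\mathsf{RF}(D,\Sigma,Q,\bar c)$.

**Theorem 3.4.**

1. *For every $k>0$, $\mathsf{OCQA}_3[\mathsf{SJF}\cap\mathsf{GHW}_k]$ admits an FPRAS.*
2. *For every fixed CQ $Q$, possibly with self-joins, $\mathsf{OCQA}_3[\{Q\}]$ admits an FPRAS.*

Unless RP = NP, neither restriction on the queries in item (1) can be dropped, even for primary keys [7].

### 3.2 Plan of Attack

Under a covering 3-key set, the consistent subsets of a relation are the rainbow matchings of a simple graph. Section 4 shows how to sample such matchings. Section 5 shows that, for a self-join-free query, polynomially many sampled repairs of each relation can stand in for all its repairs. Choosing one of the samples is expressible by a primary key, so the algorithm of [7] finishes the job.

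## 4 Counting Rainbow Matchings

> **PROBLEM:** $\sharp\mathsf{Rainbow}$
> **INPUT:** A simple graph and an arbitrary coloring of its edges.
> **OUTPUT:** The number of matchings, of any size, whose edges have distinct colors.

**Theorem 4.1.** *$\sharp\mathsf{Rainbow}$ admits an FPRAS and an almost uniform sampler.*

Simplicity is needed. Appendix A shows that, unless RP = NP, there is no FPRAS for bipartite multigraphs, even if parallel edges have different colors.

### 4.1 A Markov Chain with Swaps

We work in a more general setting. Let $H$ be a graph with an arbitrary coloring of its vertices. Let $\Omega$ be the family of independent sets of $H$ that use each color at most once. For $\lambda>0$, let $\mu$ be the distribution on $\Omega$ with $\mu(I)\propto\lambda^{|I|}$.

A vertex is *free* for $I$ if it is not in $I$ and has no neighbor in $I$. Being free does not depend on the colors.

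**Definition 4.2 (Swap Chain).** The *swap chain* is the continuous-time Markov chain on $\Omega$ that has one move at $I$ for each vertex $e$ that is in $I$ or free for $I$.

- If $e\in I$, the *deletion* $I\to I-e$ has rate $1$.
- If $e$ is free and its color is unused, the *insertion* $I\to I+e$ has rate $\lambda$.
- If $e$ is free and has the color of $a\in I$, the *swap* $I\to I-a+e$ has rate $\lambda/2$. ∎

A swap exchanges non-adjacent vertices, so its reverse is again a swap. Hence the chain is reversible with respect to $\mu$. It is irreducible, since deletions lead to $\emptyset$. If $L$ is its generator, its *spectral gap* is the least non-zero eigenvalue of $-L$.

**Theorem 4.3.** *Let $\rho\ge0$. If the adjacency matrix of $H$ has least eigenvalue at least $-1-\rho$, then, for every coloring, the swap chain has spectral gap at least $1-\rho\lambda$.*

The proof, in Appendix B, expands $\|L\varphi\|^2$ as a sum over pairs of moves. Pairs of adjacent vertices are controlled by the eigenvalue. Pairs of moves that do not interfere add up to squares. The obstacle is a pair of insertions that compete for one color. At swap rate $\lambda/2$, the pairs formed by a deletion and a swap pay for this obstacle, and leave exactly the contribution of the swaps to the Dirichlet form.

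### 4.2 Sampling and Counting

*Proof of Theorem 4.1.* Let $G$ be simple with $m\ge1$ edges, and let $H$ be its line graph. Then $\Omega$ is the set of rainbow matchings of $G$. If $X$ is the vertex–edge incidence matrix of $G$, simplicity implies that the adjacency matrix of $H$ is $X^{\mathsf T}X-2\,\mathrm{Id}$. So Theorem 4.3 applies with $\rho=1$.

Take $\lambda=m/(m+1)$. Each state has at most $m$ moves, each of rate at most $1$. Hence $\mathrm{Id}+L/(2m)$ is a lazy reversible chain with spectral gap at least $1/(2m(m+1))$. Since $\mu(\emptyset)\ge2^{-m}$, the standard spectral bound [15, Chapter 12] shows that after $t$ steps from $\emptyset$ its distance from $\mu$ is at most
$$2^{m/2}\exp\!\Big(-\frac{t}{2m(m+1)}\Big).$$

Accept a sample $I$ with probability $\lambda^{m-|I|}$, which is at least $\lambda^m>1/3$. An accepted exact sample from $\mu$ is uniform on $\Omega$. Make $O(\log(1/\eta))$ attempts and return the first accepted sample, or $\emptyset$ if there is none. With $t=O(m^2(m+\log(1/\eta)))$ steps per attempt, the output is within distance $\eta$ of uniform.

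Counting reduces to sampling in the usual way [12]. Let $Z_j$ count the rainbow matchings that use only the first $j$ edges. Then $Z_{j-1}/Z_j$ is the probability that a uniform such matching avoids the $j$-th edge, and it is at least $1/2$. Polynomially many samples estimate each ratio within a factor $1\pm\epsilon/(4m)$, and the product of the ratios is $1/Z_m$. ∎

## 5 Combined Approximations

Throughout this section, $\Sigma$ is a covering 3-key set and $n=|D|$. By adding the trivial key of all positions where necessary, we give each relation three keys $K_1,K_2,K_3$ such that $K_2\cup K_3$ contains every position. This creates no conflicts.

### 5.1 Sampling Repairs

**Lemma 5.1.** *Operational repairs under covering 3-key sets have an almost uniform sampler.*

*Proof.* Conflicts stay within a relation, so by Lemma 3.2 the relations of a uniform repair are independent. For one relation $R$, form a bipartite graph in which the fact $R(\bar t)$ is an edge from $\bar t[K_2]$ to $\bar t[K_3]$ with color $\bar t[K_1]$. The graph is simple, because the two endpoints determine $\bar t$. Its rainbow matchings are the consistent sets of $R$-facts.

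Sample one by Theorem 4.1 and add all isolated $R$-facts. Every repair of the relation arises from equally many consistent sets. ∎

**Lemma 5.2.** *A consistent set $B\subseteq D$ is contained in a uniform repair with probability at least $(n+1)^{-3|B|}$.*

*Proof.* For a repair $I$, let $C$ consist of the facts of $I$ that agree on some key with a fact of $B$ of the same relation. Then $I\cap B\subseteq C$ and $|C|\le3|B|$. The set $I'=(I\setminus C)\cup B$ is a repair containing $B$, and $I=(I'\setminus B)\cup C$. So each $I'$ comes from at most $(n+1)^{3|B|}$ repairs $I$. ∎

Item (2) of Theorem 3.4 follows. If $Q$ has $m$ atoms, then $\mathsf{RF}$ is either $0$ or at least $(n+1)^{-3m}$. For fixed $Q$, it suffices to evaluate $Q$ on polynomially many sampled repairs.

### 5.2 Reduction to Primary Keys

When $Q$ is part of the input, $\mathsf{RF}$ can be exponentially small. We therefore sample the relations separately and consider all combinations of the samples. Sampling from a large alphabet plays a related role in [2].

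Let $Q\in\mathsf{SJF}$ have atoms $R_1(\bar y_1),\dots,R_m(\bar y_m)$, and let $0<\epsilon\le1$. Put
$$b=(n+1)^{-4},\qquad \eta=\frac{\epsilon}{12m},\qquad s=\Big\lceil\frac{8m}{b^2\eta^2}\Big\rceil .$$
For each $i\in[m]$, independently sample repairs $I_{i,1},\dots,I_{i,s}$ of the $R_i$-facts, each within distance $b\eta$ of uniform. Let $\widehat P$ be the fraction of tuples $(j_1,\dots,j_m)\in[s]^m$ with $\bar c\in Q(I_{1,j_1}\cup\dots\cup I_{m,j_m})$. Appendix C proves the following.

**Lemma 5.3.** *With probability at least $7/8$, $\widehat P$ is within a factor $1\pm\epsilon/3$ of $\mathsf{RF}(D,\Sigma,Q,\bar c)$.*

To estimate $\widehat P$ we use the main result of [7].

**Theorem 5.4 ([7]).** *For every $k>0$, there is an FPRAS for $\mathsf{RF}(D,\Sigma,Q,\bar c)$ when the input consists of a database $D$, a set $\Sigma$ of primary keys, a query $Q\in\mathsf{SJF}\cap\mathsf{GHW}_k$ and a tuple $\bar c$.*

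*Proof of Theorem 3.4(1).* Build a database $D'$ with two new relations for each $i\in[m]$.

- The relation $R_i'$ has no key. It contains $R_i'(\bar t,j)$ whenever $R_i(\bar t)\in I_{i,j}$.
- The relation $S_i$ has the key $\{1\}$. It contains $S_i(0,j)$ for all $j\in[s]$.

Obtain $Q'$ from $Q$ by replacing each atom $R_i(\bar y_i)$ with $R_i'(\bar y_i,z_i),S_i(0,z_i)$, where $z_i$ is a fresh variable.

The query $Q'$ is self-join-free. To see that it lies in $\mathsf{GHW}_k$, take a decomposition of $Q$ and cover its bags with the primed atoms. For each $i$, choose a bag containing the non-answer variables of $\bar y_i$, and attach a leaf whose bag consists of these variables and $z_i$.

A repair of $D'$ keeps all $R_i'$-facts and at most one $S_i$-fact, which gives $s+1$ choices for each $i$. It entails $\bar c$ exactly when it keeps a fact $S_i(0,j_i)$ for every $i$ and $\bar c\in Q(I_{1,j_1}\cup\dots\cup I_{m,j_m})$. So the relative frequency of the new instance is $(s/(s+1))^m\widehat P$.

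Apply Theorem 5.4 with error $\epsilon/3$ and failure probability $1/8$, and multiply the result by $((s+1)/s)^m$. By Lemma 5.3, the outcome is within a factor $1\pm\epsilon$ of $\mathsf{RF}(D,\Sigma,Q,\bar c)$ with probability at least $3/4$. ∎

## 6 Future Work

A natural next case is a relation with four attributes in which every three form a key. Using one key as the color, Theorem 4.3 applies with $\rho=2$, so it gives a positive gap only for $\lambda<1/2$. We do not know whether $\lambda=1$ is approximable there. We also do not know whether the matchings of linear 3-uniform hypergraphs that are not 3-partite can be counted approximately.

## A Proof of Theorem 3.3

Let $R$ have three incomparable keys $K_1,K_2,K_3$, no two of which cover its positions. Let $Q$ be $\mathrm{Ans}(\bar x)\ \text{:-}\ R(\bar x)$. For a set $D$ of $R$-facts, let $Z(D)$ be its number of consistent subsets.

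An FPRAS for $\mathsf{RF}$ yields one for $Z$. Indeed, let $D_j$ consist of the first $j$ facts of $D$, the last being $R(\bar t)$. By Lemma 3.2, the ratio $Z(D_{j-1})/Z(D_j)$ equals $1/2$ if $R(\bar t)$ is isolated in $D_j$. Otherwise it equals $1-\mathsf{RF}(D_j,\Sigma,Q,\bar t)$. In that case $\mathsf{RF}\le1/2$, so a relative approximation of $\mathsf{RF}$ gives one of the ratio.

We show that approximating $Z$ within a factor $2$ is NP-hard. An FPRAS would then give NP ⊆ BPP, and hence RP = NP [13]. We reduce from the following result.

**Theorem A.1 ([3]).** *There is $\gamma>0$ such that it is NP-hard to approximate the independence number $\alpha(G)$ within additive error $\gamma n$, for $n$-vertex graphs $G$ of maximum degree three.*

### A.1 From Graphs to Triples

**Lemma A.2.** *Given a graph $G$ with $n$ vertices, $m$ edges and maximum degree three, one can construct in polynomial time a set $P$ of at most $10n$ triples with the following property. The largest subset of $P$ in which no two triples agree on two coordinates has size $\alpha(G)+3m$.*

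*Proof.* Represent each vertex $v$ by $(v,v,v)$, and give the edges at $v$ distinct ports from $[3]$. Consider an edge $uv$ with port $i$ at $u$ and port $j$ at $v$. Choose $d_1,\dots,d_7\in[3]$ such that $d_1d_2d_3$ and $d_5d_6d_7$ are permutations of $[3]$, with $d_1=i$, $d_7=j$ and $d_4\notin\{d_3,d_5\}$.

Start from $p_0=(u,u,u)$. Obtain $p_t$ from $p_{t-1}$ by replacing coordinate $d_t$ with a fresh constant if $t\le4$, and with $v$ otherwise. Then $p_7=(v,v,v)$. Let $P$ collect all these triples, so $|P|=n+6m\le10n$.

Along one path, no coordinate returns to an old value, and consecutive steps change different coordinates. So two of its triples agree on two coordinates exactly when they are consecutive.

Triples that are not on a common path share no fresh constant. Only $p_0,p_1,p_6,p_7$ contain two vertex names, and neighbors of $(v,v,v)$ with different ports agree on just one coordinate. Thus agreement on two coordinates defines the graph $G$ with each edge subdivided six times. Subdividing an edge twice raises the independence number by exactly one [19]. ∎

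For $p\in P$, let $\ell_i(p)$ be $p$ with coordinate $i$ replaced by a placeholder. Let $\mathcal H$ be the 3-partite hypergraph with edges $\{\ell_1(p),\ell_2(p),\ell_3(p)\}$, for $p\in P$. Its largest matching has size $\nu=\alpha(G)+3m$.

Fix an integer $\Lambda\ge2$ with $\log_2\Lambda>41/\gamma$. We will construct in polynomial time a database $D$ such that, for some constant $\kappa$,
$$\Lambda^{\nu}\ \le\ \frac{Z(D)}{\kappa^{|P|}}\ \le\ 16^{|P|}\Lambda^{\nu}.\tag{1}$$
A factor-2 approximation of $Z(D)$ then determines $\nu$ up to an error of $(4|P|+1)/\log_2\Lambda<\gamma n$, as required.

### A.2 The Case of a Position outside All Keys

Suppose position $t_0$ belongs to no key. For each $p\in P$ and $j\in[\Lambda]$, create a fact as follows. At position $t$ it stores the coordinates $i$ of $p$ for which $t\notin K_i$. At position $t_0$ it also stores $j$.

These facts are distinct. No position of $K_i$ stores coordinate $i$. By incomparability, each other coordinate is stored at some position of $K_i$. So facts for $p$ and $p'$ agree on $K_i$ exactly when $\ell_i(p)=\ell_i(p')$.

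Therefore $Z(D)=\sum_M\Lambda^{|M|}$, summed over the matchings of $\mathcal H$. This gives (1) with $\kappa=1$.

### A.3 The Case of Private Positions

Now suppose that every position belongs to some key. Since no two keys cover all positions, each $K_i$ has a position that lies in no other key.

Call a hypergraph *simple* if it has no repeated edges. Given a simple 3-partite hypergraph, encode its edge $(v_1,v_2,v_3)$ as the fact with $v_i$ in one fixed private position of $K_i$, and $0$ elsewhere. Consistent subsets then correspond to matchings. It remains to simulate multiplicities without repeating edges.

**Lemma A.3.** *For every $\Lambda\ge2$, there are an integer $\kappa$ and a simple 3-partite hypergraph $F$ with terminals $r_1,r_2,r_3$, one in each side, with the following property. Let $\kappa\, g(T)$ be the number of matchings of $F$ whose set of covered terminals is $T$, and let $T^*=\{r_1,r_2,r_3\}$. Then*
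$$g(\emptyset)\ge1,\qquad \Lambda\le g(T^*)\le2\Lambda,\qquad g(T)\le2\ \text{ for all }T\ne T^*.$$

Assuming the lemma, replace each edge of $\mathcal H$ by a copy of $F$, identifying the terminals with the vertices of that edge. The result is simple, and $F$ has constant size. The corresponding database satisfies
$$Z(D)=\kappa^{|P|}\sum_{(T_p)}\ \prod_{p\in P}g(T_p),$$
where the sum is over choices of pairwise disjoint terminal sets. There are at most $8^{|P|}$ choices. In each, the edges with $T_p=T^*$ form a matching of $\mathcal H$, so the product is at most $2^{|P|}\Lambda^\nu$. A largest matching, with $T_p=\emptyset$ elsewhere, contributes at least $\Lambda^\nu$. This proves (1).

*Proof of Lemma A.3.* Let $N=8t^3$ for a large integer $t$. All limits below are for $N\to\infty$ with $\Lambda$ fixed.

**Construction.** For each two of the three sides, create $N$ disjoint pairs of vertices, with one end in each of these sides. Call these $3N$ pairs *links*. Let $X_i$ consist of $r_i$ and the $2N$ link ends in side $i$. The *core edges* are all triples in $X_1\times X_2\times X_3$. For each link, add $W-1$ further edges, each consisting of the link and a fresh vertex in the third side. We choose $W$ below and put $\kappa=W^{3N}$.

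For a matching $M$ of core edges, let $h(M)$ count the links with at least one end covered. Let $u(M)$ count those with exactly one end covered. Each untouched link can be completed in $W$ ways. So if $M$ is given the *weight* $W^{-h(M)}$, then $g(T)$ is the total weight of the core matchings with terminal set $T$. The only matchings with $h=0$ are $\emptyset$ and $\{T^*\}$. In particular, $g(\emptyset)\ge1$.

**Choice of $W$.** At $W_0=N^{4/3}/2$, the perfect matchings of the core alone give
$$g(T^*)\ \ge\ ((2N)!)^2\,W_0^{-3N}\ \ge\ (128/e^4)^N\ \ge\ \Lambda .$$
As $W\to\infty$ with $N$ fixed, $g(T^*)$ tends to $1$. Let $W\ge W_0$ be the largest integer with $g(T^*)\ge\Lambda$. Passing from $W+1$ to $W$ multiplies each weight by at most $(1+1/W_0)^{3N}\le2$. Hence $g(T^*)\le2\Lambda$.

**Negligible matchings.** Fix $h\ge1$ and $u\le h$. A core matching with these parameters satisfies $3|M|\le2h-u+3$, and in particular $|M|\le2h$. There are at most $\binom{3N}{h}\cdot3^h\cdot8$ choices for its covered vertices, and $(|M|!)^2\le(2h)^{2|M|}$ matchings on them. So the total weight of such matchings is at most
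$$8\Big(\frac{9eN}{h}\Big)^{h}(2h)^{2+(4h-2u)/3}\,W_0^{-h}\ \le\ 32h^2\Big(125\,(h/N)^{1/3}\Big)^{h}h^{-2u/3}.\tag{2}$$

Put $c=250^{-3}$ and $\theta=1/(24\Lambda)$. We sum (2) over two ranges.

- Suppose $1\le h\le cN$. The sum over $u$ is at most $32h^2(h+1)2^{-h}$, and it tends to $0$ for each fixed $h$. By dominated convergence, this range has total weight $o(1)$.
- Suppose $h>cN$ and $u>\theta h$. Since $h\le3N$, the bound (2) is at most $32h^2\big(125\cdot3^{1/3}(cN)^{-2\theta/3}\big)^h$. This is at most $32h^22^{-h}$ for large $N$, so this range also has total weight $o(1)$.

**The remaining matchings.** Call $M$ *tight* if $h>cN$ and $u\le\theta h$. Let $M$ be tight with terminal set $T$, and let $r_i\notin T$.

At least $|M|-u\ge(2h-4u)/3\ge h/3$ covered vertices $x$ of side $i$ belong to links with both ends covered. Replace such an $x$ by $r_i$ in its edge. The new matching $M'$ has the same weight and terminal set $T+r_i$.

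We can recover $M$ from $M'$ and $x$. Moreover, $x$ is the uncovered end of one of the $u+1\le2\theta h$ half-covered links of $M'$. By double counting for each $h$, the tight matchings with terminal set $T$ have total weight at most $6\theta\,g(T+r_i)$. Altogether,
$$g(T)\le1+o(1)+6\theta\,g(T+r_i).$$
If $g(T+r_i)\le2\Lambda$, the right side is at most $3/2+o(1)$. Downward induction on $|T|$ now gives $g(T)\le2$ for all $T\ne T^*$, once $N$ is large. ∎

## B Proof of Theorem 4.3

Fix $\varphi:\Omega\to\mathbb R$. If the move for $e$ at $I$ leads to $I'$ with rate $r$, put $x_e(I)=r\,(\varphi(I')-\varphi(I))$. Then $L\varphi(I)=\sum_ex_e(I)$. With norms and inner products taken in $L^2(\mu)$,
$$\|L\varphi\|^2=\sum_{I}\mu(I)\sum_{(e,e')}x_e(I)\,x_{e'}(I),\tag{3}$$
where $(e,e')$ ranges over the ordered pairs of vertices that have a move at $I$.

A vertex $e\notin J$ is *addable* to $J\in\Omega$ if $J+e\in\Omega$. In that case write $g_e=\varphi(J+e)-\varphi(J)$, where $J$ will be clear from the context. A *rival pair* over $J$ is an unordered pair of distinct, non-adjacent vertices of the same color that are both addable to $J$. The swaps are exactly the transitions $J+e\leftrightarrow J+e'$ for rival pairs $\{e,e'\}$. Define
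$$A=\sum_J\lambda\mu(J)\sum_{e\text{ addable}}g_e^2,\qquad B=\sum_J\lambda^2\mu(J)\sum_{\{e,e'\}\text{ rival}}(g_e-g_{e'})^2 .$$
The Dirichlet form of the chain is
$$\mathcal E=-\langle\varphi,L\varphi\rangle=A+B/2 .$$
We split the terms of (3) into three groups.

### B.1 Equal or Adjacent Vertices

Two adjacent vertices that have moves at $I$ must both be free. Let $x$ be the vector that equals $x_e(I)$ on free vertices and $0$ elsewhere, and let $M_H$ be the adjacency matrix of $H$. At $I$, this group contributes
$$\sum_{e\in I}x_e(I)^2+x^{\mathsf T}(M_H+\mathrm{Id})\,x\ \ge\ \sum_{e\in I}x_e(I)^2-\rho\sum_{e\text{ free}}x_e(I)^2 .$$

The sum of $\mu(I)x_e(I)^2$ equals $A$ over all deletions, $\lambda A$ over all insertions, and $\lambda B/2$ over all swaps. So the group contributes at least
$$A-\rho\lambda\,\mathcal E.\tag{4}$$

### B.2 Non-adjacent Vertices of Different Colors

The first move replaces $a_0$ by $a_1$ in one color, and the second replaces $b_0$ by $b_1$ in another. Here each of $a_0,a_1,b_0,b_1$ is a vertex or is absent. Vertices being added are free and are not adjacent to each other, so $I\cup\{a_1,b_1\}$ is independent in $H$.

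Put $J=I-a_0-b_0$. The four sets $I_{pq}=J+a_p+b_q$, for $p,q\in\{0,1\}$, belong to $\Omega$. At each of them, the moves that change $p$ and $q$ exist and form a pair of the present group. The group is therefore partitioned into such quadruples.

The rate of a move depends only on its type. So, by reversibility, the product of $\mu(I_{pq})$ and the two rates is the same at all four corners. Write $\varphi_{pq}=\varphi(I_{pq})$. The quadruple contributes this common product times
$$\sum_{p,q}(\varphi_{1-p,q}-\varphi_{pq})(\varphi_{p,1-q}-\varphi_{pq})=(\varphi_{00}-\varphi_{01}-\varphi_{10}+\varphi_{11})^2 .$$
Hence this group is non-negative.

### B.3 Distinct Non-adjacent Vertices of the Same Color

The two moves cannot both be deletions. This leaves three cases.

**Two insertions.** The common color is unused in $I$, and $\{e,e'\}$ is a rival pair over $J=I$. The two orders together contribute
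$$2\lambda^2\mu(J)\,g_eg_{e'}\ \ge\ -\tfrac12\lambda^2\mu(J)\,(g_e-g_{e'})^2 .$$
The total is at least $-B/2$.

**A deletion and a swap.** Here $I=J+e$ for a rival pair $\{e,e'\}$ over $J$. The two orders contribute
$$2\cdot\lambda\mu(J)\cdot(-g_e)\cdot\tfrac\lambda2(g_{e'}-g_e)=\lambda^2\mu(J)\,g_e(g_e-g_{e'}).$$
Adding the corresponding term at $J+e'$ gives $\lambda^2\mu(J)(g_e-g_{e'})^2$. The total is exactly $B$.

**Two swaps.** Here $I=J+a$, and any two of $a,e,e'$ form a rival pair over $J$. Sum over both orders and over the three states $J+a$, $J+e$ and $J+e'$. The result is $\lambda^3\mu(J)/2$ times
$$(g_e-g_a)(g_{e'}-g_a)+(g_a-g_e)(g_{e'}-g_e)+(g_a-g_{e'})(g_e-g_{e'}).$$
This expression equals $\tfrac12\big[(g_a-g_e)^2+(g_a-g_{e'})^2+(g_e-g_{e'})^2\big]$, so it is non-negative.

Thus the third group contributes at least $B/2$. Together with (4), we obtain
$$\|L\varphi\|^2\ \ge\ A-\rho\lambda\,\mathcal E+B/2\ =\ (1-\rho\lambda)\,\mathcal E .$$
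If $-L\varphi=\gamma\varphi$ with $\gamma>0$ and $\varphi\neq0$, this says $\gamma^2\ge(1-\rho\lambda)\gamma$. Hence $\gamma\ge1-\rho\lambda$. ∎

## C Proof of Lemma 5.3

Let $\mu_i$ be the uniform distribution on the repairs of the $R_i$-facts. Let $\widehat\mu_i$ be the distribution of $I_{i,j}$ for a uniform $j\in[s]$. Define $P_i$ as the probability that $\bar c\in Q(I_1\cup\dots\cup I_m)$ when $I_1,\dots,I_m$ are drawn independently from
$$\widehat\mu_1,\dots,\widehat\mu_i,\mu_{i+1},\dots,\mu_m .$$
Then $P_0=\mathsf{RF}(D,\Sigma,Q,\bar c)$ and $P_m=\widehat P$.

Fix $i$ and condition on $\widehat\mu_1,\dots,\widehat\mu_{i-1}$. For a set $I$ of $R_i$-facts of $D$, let $q(I)$ be the above probability with $I_i$ fixed to $I$. Then $P_{i-1}$ is the mean of $q$ under $\mu_i$, and $P_i$ is the average of $q(I_{i,1}),\dots,q(I_{i,s})$.

Let $q^*$ be the largest value of $q(\{f\})$ over the $R_i$-facts $f$ of $D$, or $0$ if there are none. Since $R_i$ occurs only once in $Q$, a witness for $\bar c$ uses exactly one $R_i$-fact. By the union bound, $q(I)\le nq^*$ for all $I$. On the other hand, $q$ is monotone, so Lemma 5.2 gives $P_{i-1}\ge(n+1)^{-3}q^*$. Therefore
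$$0\le q(I)\le P_{i-1}/b\qquad\text{for all }I.$$

If $P_{i-1}=0$, then $P_i=0$. Otherwise, since each sample is within distance $b\eta$ of $\mu_i$, the expectation of $P_i$ is within $\eta P_{i-1}$ of $P_{i-1}$. The variance of $P_i$ is at most $P_{i-1}^2/(b^2s)$. By Chebyshev's inequality,
$$\Pr\big[\,|P_i-P_{i-1}|>2\eta P_{i-1}\big]\ \le\ \frac1{b^2\eta^2s}\ \le\ \frac1{8m}.$$

By a union bound over $i$, with probability at least $7/8$,
$$(1-2\eta)^mP_0\le P_m\le(1+2\eta)^mP_0 .$$
As $2\eta m=\epsilon/6$, both factors lie in $[1-\epsilon/3,\,1+\epsilon/3]$. ∎
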